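# Exact Recovery under Rounding by the Iteratively Pre-Conditioned Gradient-Descent Method: Threshold and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distributed linear regression with a server that rounds its stored variables to a grid of spacing $q$. Chakrabarti, Gupta and Chopra observed that the Iteratively Pre-conditioned Gradient-descent (IPG) method can end with error exactly zero under such rounding, although their robustness theorem gives only a positive bound. We determine how far the guarantee can be improved towards this observation.

Let $d$ be the dimension, $\kappa$ the condition number of the Hessian and $\lambda_1$ its largest eigenvalue. We take step-size $\alpha\le1/\lambda_1$ for the pre-conditioner and step-size $1$ for the estimate, and put $\varepsilon=dq/(2\alpha)$. If the solution lies on the grid and $(\kappa+1)\varepsilon<1$, then IPG reaches it in finitely many iterations.

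Our main results are converses. When the initial pre-conditioner is part of the instance, for each odd $\kappa\ge9$ exact recovery can fail, and is PSPACE-hard to decide, with $(\kappa-1)\varepsilon$ arbitrarily close to $1$. From the zero initialization, the worst-case final error is $\Theta(\kappa\varepsilon q\sqrt d)$ whenever $d\ge9$, $\varepsilon\le1/2$ and $\kappa\varepsilon$ exceeds an absolute constant. From that initialization, exact recovery remains PSPACE-hard to decide with $\kappa\le d^\eta$ and $\varepsilon\le\eta$, for every fixed $\eta>0$.

## 1 INTRODUCTION

This paper concerns the accuracy of multi-agent linear regression in finite precision. There are $m$ agents, and agent $i$ holds a matrix $A^i\in\mathbb R^{n_i\times d}$ and a vector $b^i\in\mathbb R^{n_i}$. The agents communicate in synchronous rounds with a server, which must find

$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^m\tfrac12\|A^ix-b^i\|^2. \tag{1}$$

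In the IPG method [1], the server multiplies the total gradient by a matrix $K(t)$, which a second iteration drives towards the inverse Hessian.

Chakrabarti, Gupta and Chopra [2] study this method under *process noise*, that is, perturbations of the stored estimate and pre-conditioner. Their Theorem 2 bounds the limiting error when the noise is below a threshold $\omega_{bd}$. Their experiments show more. With the iterates rounded to four decimal places and $x^*$ equal to the all-ones vector, the final error of IPG is $0$ on both datasets [2, Table 2]. Gradient-descent, Nesterov's method and the heavy-ball method all end with positive errors under the same rounding.

Rounding errors are determined by the iterates, so an example with freely chosen noise cannot tell us how general these zeros are. We therefore work with the rounded algorithm itself and ask two questions. Up to what grid spacing is the final error always zero? Beyond that spacing, can a better analysis of the given data certify a small error?

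Several related phenomena are known. Rounding causes dead bands and limit cycles in stable digital filters [3]. Once $K(t)$ stops changing, IPG is a form of iterative refinement [4]. The left and right residuals of an approximate inverse can differ by a factor of the condition number [5], and this is the source of the factor $\kappa$ below.

The closest hardness result is due to Baier et al. [6]. They prove that reachability in a rounded linear iteration is PSPACE-complete when no eigenvalue has modulus one. We borrow their use of rounding to implement Boolean gates, and their cyclic arrangement of layers. Their reduction chooses the iteration matrix freely. Ours must use a matrix $I-K(t)A^TA$ whose limiting spectral radius can be made arbitrarily small. For the zero initialization, moreover, $K(t)$ is computed by the rounded algorithm while the estimate is already being updated.

### 1.1 Summary of Our Contributions

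All four theorems use step-size $\alpha\le1/\lambda_1$ for the pre-conditioner and step-size $1$ for the estimate. Theorem 1 is an elementary guarantee. The contributions are the lower bounds that match it, all of which have solutions on the grid.

- **Arbitrary initialization (Section 2.2).** The threshold for guaranteed exact recovery is $\kappa\varepsilon=1$, asymptotically in $\kappa$. This is the threshold $\omega_{bd}$ of [2] with the noise measured in the Euclidean norm. Just above it, exact recovery is PSPACE-hard to decide. Further above it, it is PSPACE-hard to distinguish zero error from an error arbitrarily close, in ratio, to the bound of Theorem 1.

- **Zero initialization (Section 2.3).** For the initialization used in [2], the threshold and the error bound are both tight up to absolute constants, for $d\ge9$ and $\varepsilon\le1/2$. Hardness holds within a factor $d^\eta$ of the threshold.

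## 2 EXACTNESS OF THE IPG METHOD

Let $[a]_q=q\lfloor a/q+1/2\rfloor$ denote rounding to the nearest multiple of $q$, applied entrywise. A vector or matrix is *representable* if its entries lie in $q\mathbb Z$. The spacing $q$ is any fixed positive rational, for example $10^{-4}$.

> **Algorithm 1: the IPG method with rounding.** The server chooses $\alpha>0$ and representable $x(0)$ and $K(0)$. For $t=0,1,\dots$:
>
> 1. The server sends $x(t)$ and $K(t)$ to the agents.
> 2. Agent $i$ returns $g^i(t)=(A^i)^T(A^ix(t)-b^i)$ and $R^i(t)=(A^i)^TA^iK(t)-I/m$.
> 3. The server stores $K(t+1)=\big[K(t)-\alpha\sum_iR^i(t)\big]_q$.
> 4. The server stores $x(t+1)=\big[x(t)-K(t+1)\sum_ig^i(t)\big]_q$.

This is the process-noise model of [2], with the rounding errors as the noise and with the experimental choice $\delta=1$ for the step-size of the estimate. All other arithmetic is exact.

### 2.1 Notation, Assumption and Prior Results

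Let $A$ and $b$ be the stacked data. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^TA$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

**Assumption 1.** $\lambda_d>0$ and $0<\alpha\le1/\lambda_1$.

Define

$$\kappa=\frac{\lambda_1}{\lambda_d},\qquad \varepsilon=\frac{dq}{2\alpha},\qquad \bar\omega=\frac{q\sqrt d}{2}. \tag{2}$$

Thus $\bar\omega$ is the largest Euclidean error made in rounding one vector. Let $z(t)=x(t)-x^*$. The *final error* is $\mathcal E=\limsup_{t\to\infty}\|z(t)\|$. A run is *exact* if $x(t)=x^*$ for all large $t$. In complexity statements, an instance $(A,b,\alpha,x(0),K(0))$ is rational and written in binary.

Theorem 2 of [2] concerns noise vectors of expected $\ell^1$-norm at most $\omega$. For $\delta=1$, and under a further condition on $K(0)$, it states the limiting bound $\omega/(1-\omega/\omega_{bd})$ when

$$\omega<\omega_{bd}=\frac{1-\rho}{\lambda_1\sqrt d}.$$

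Here $\rho$ is the contraction factor of the pre-conditioner iteration. Under Assumption 1 we have $\rho=1-\alpha\lambda_d$, so

$$\kappa\varepsilon=\bar\omega/\omega_{bd}.$$

Rounding has $\omega=dq/2$, for which the condition of [2] reads $\sqrt d\,\kappa\varepsilon<1$. We quote that theorem only for comparison.

Our reductions start from a standard problem. A *pulse network* consists of an input node $\iota$ and two-input AND and OR gates, one of which is marked $h$. Cycles are allowed and the two inputs of a gate may coincide, but no gate is its own input. At time $0$ the node $\iota$ has value $1$ and every gate has value $0$. At later times $\iota$ has value $0$, and all gates update simultaneously. The network *accepts* if $h$ ever has value $1$.

**Lemma 1.** *Deciding whether a pulse network accepts is PSPACE-hard.*

Section 3.1 includes the short proof.

### 2.2 Exactness from an Arbitrary Initialization

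**Theorem 1.** *Under Assumption 1, every run of Algorithm 1 has the following properties.*

1. *$K(t)$ is eventually equal to a matrix $K_\infty$ with $\|I-A^TAK_\infty\|\le\varepsilon$.*
2. *If $\varepsilon<1$, then*
$$\mathcal E\le\bar\omega\Big(1+\frac{\kappa\varepsilon}{1-\varepsilon}\Big). \tag{3}$$
3. *If $x^*$ is representable and $(\kappa+1)\varepsilon<1$, then the run is exact.*

The next theorem shows how little room is left.

**Theorem 2.** *Fix an integer $\ell\ge4$, an odd integer $r\ge1$ and $\eta>0$. Consider instances with representable $x^*$, with $x(0)=0$ and $\alpha=1/\lambda_1$, and with*

$$\kappa=2r\ell+1,\qquad r\le(\kappa-1)\varepsilon\le(1+\eta)r.$$

*The matrix $K(0)$ is part of the input. Both of the following cases occur, and it is PSPACE-hard to distinguish them:*

- *the run is exact;*
- *$\|z(t)\|\ge r\bar\omega$ for all $t$.*

Theorems 1 and 2 are proved in Sections 3.2 and 3.3.

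Take $r=1$. For each odd $\kappa\ge9$, every run with a representable solution is exact when $\varepsilon<1/(\kappa+1)$. Exactness becomes PSPACE-hard to decide as soon as $\varepsilon$ is allowed to exceed $1/(\kappa-1)$.

Now take $r$ and $\ell$ large and $\eta$ small. The ratio of $r\bar\omega$ to the right side of (3) then tends to $1$. Unless P = PSPACE, every valid upper bound on $\mathcal E$ that is computable in polynomial time must be at least $r\bar\omega$ on some of these instances *whose true final error is zero*. This holds even for bounds that use all of the data.

### 2.3 Exactness from the Zero Initialization

Theorem 2 uses a specially chosen $K(0)$. The next two theorems show that the algorithm can also produce a harmful pre-conditioner by itself.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge9$, $0<\bar\varepsilon\le1/2$ and $\bar\kappa\bar\varepsilon\ge C_0$. Then there is an instance of dimension $d$ satisfying Assumption 1, with $x(0)=0$, $K(0)=0$, representable $x^*$, $\kappa\le\bar\kappa$ and $\varepsilon\le\bar\varepsilon$, such that*

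$$\|z(t)\|\ge c_0\,\bar\kappa\bar\varepsilon\,\bar\omega\qquad\text{for all }t.$$

By Theorems 1 and 3, the worst final error over this class is $0$ when $(\bar\kappa+1)\bar\varepsilon<1$, and is $\Theta(\bar\kappa\bar\varepsilon\bar\omega)$ when $\bar\kappa\bar\varepsilon\ge C_0$.

**Theorem 4.** *Fix $\eta>0$. Consider instances satisfying Assumption 1, with $x(0)=0$, $K(0)=0$, representable $x^*$, $\kappa\le d^\eta$ and $\varepsilon\le\eta$. It is PSPACE-hard to distinguish exact runs from runs with $\|z(t)\|\ge d^{-\eta}\bar\omega$ for all $t$.*

These theorems are proved in Sections 3.4–3.6. Section 3.7 treats the step-size $\alpha=2/(\lambda_1+\lambda_d)$, which minimizes $\rho$. For that step-size, exactness holds when $\kappa\varepsilon<1/2$, and Theorems 2–4 carry over at the cost of one more coordinate and a factor $2$ in the bound on $\kappa$.

The example in Section 4 can be read independently of the proofs.

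## 3 PROOFS OF THEOREMS 1–4

### 3.1 Preliminaries

**Scaling.** Put

$$H=\alpha A^TA,\quad B=I-H,\quad \sigma=q/\alpha,\quad M(t)=K(t)/\alpha,\quad y(t)=z(t)/q.$$

Assumption 1 says that $0\prec H\preceq I$, and $\varepsilon=d\sigma/2$. The pre-conditioner satisfies

$$M(t+1)=[BM(t)+I]_\sigma=BM(t)+I+W(t), \tag{4}$$

where the rounding error $W(t)$ has entries of magnitude at most $\sigma/2$. Hence $\|W(t)\|\le\varepsilon$. If $x^*$ is representable, then $y(t)$ is an integer vector and

$$y(t+1)=\big[(I-M(t+1)H)\,y(t)\big]_1. \tag{5}$$

Conversely, suppose we are given $0\prec H\preceq I$, $\sigma>0$, $M(0)\in\sigma\mathbb Z^{d\times d}$ and $y(0)\in\mathbb Z^d$. They arise from the instance

$$\alpha=q/\sigma,\quad A^TA=H/\alpha,\quad x^*=-qy(0),\quad b=Ax^*,\quad x(0)=0,\quad K(0)=\alpha M(0),$$

with the rows divided among the agents in any way.

For rational data, a rational $A$ can be found in polynomial time. Take an $LDL^T$ factorization of $H/\alpha$ and write each pivot as $a/a'=aa'/(a')^2$ with positive integers $a,a'$. The binary expansion of $aa'$ expresses it as a sum of at most two squares per digit. It therefore suffices to construct examples for (4) and (5).

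We may also *pad* an example by appending a diagonal block to $H$ and zeros to $M(0)$ and $y(0)$. Then $M(t)$ stays block diagonal, the new coordinates of $y(t)$ stay zero, and the old coordinates are unaffected.

**Proof of Lemma 1.** Fix a polynomial-space Turing machine and an input word. A polynomial-size Boolean circuit maps each configuration to the next. Represent each bit by two wires carrying the bit and its complement, as in [7]. By De Morgan's laws, only AND and OR gates are then needed. Insert copying gates so that the circuit is layered, with at least two layers, and with the configuration in layer $0$.

Close the layers into a ring as follows. A wire of layer $0$ that equals $1$ in the initial configuration becomes the OR of $\iota$ and the corresponding wire of the last layer. Every other wire of layer $0$ copies the corresponding wire of the last layer.

Gates map zero inputs to zero, so only one layer is nonzero at a time. Layer $0$ thus holds the successive configurations, and is zero in between. Let $h$ be its wire that indicates the accepting state. ∎

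The next lemma raises the dimension while keeping $\varepsilon$ fixed.

**Lemma 2.** *Suppose that $1/\sigma$ is an integer and $M(0)=0$. Let $P=\mathbf 1\mathbf 1^T/N$, where $\mathbf 1\in\mathbb R^N$ is the all-ones vector. Run (4) and (5) with the matrix*

$$\hat H=H\otimes P+I\otimes(I-P),$$

*spacing $\sigma/N$, $\hat M(0)=0$ and $\hat y(0)=y(0)\otimes\mathbf 1$. Then $\hat y(t)=y(t)\otimes\mathbf 1$ for all $t$. Moreover, $\lambda_{\min}(H)I\preceq\hat H\preceq I$.*

**Proof.** We claim that $\hat M(t)=I+(M(t)-I)\otimes P$ for $t\ge1$. At $t=1$ both sides equal $I$. Since $I-\hat H=B\otimes P$ and $1$ lies on both grids, the claim at time $t$ gives

$$\hat M(t+1)=I+[BM(t)\otimes P]_{\sigma/N}=I+[BM(t)]_\sigma\otimes P,$$

which is the claim at time $t+1$. Hence $\hat M(t)\hat H(y\otimes\mathbf 1)=(M(t)Hy)\otimes\mathbf 1$ for every $y$, and the formula for $\hat y(t)$ follows from (5). Every eigenvalue of $\hat H$ is either $1$ or an eigenvalue of $H$. ∎

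### 3.2 Proof of Theorem 1

Part 1 uses an energy argument of the kind familiar from symmetric threshold networks [8]. Let $m_j$ be column $j$ of $M(t)$, and let $f(v)=\frac12v^THv-e_j^Tv$. The next step adds $\Delta=[p]_\sigma$ to this column, where $p=e_j-Hm_j$. Since $H\preceq I$,

$$f(m_j+\Delta)-f(m_j)\le\tfrac12\sum_i\big((\Delta_i-p_i)^2-p_i^2\big).$$

Each term is nonpositive, because $\Delta_i$ is a nearest grid point to $p_i$. A term is negative if $\Delta_i<0$, because then $p_i<-\sigma/2$.

The column therefore stays in a sublevel set of $f$, which contains finitely many grid points. So $f$ is eventually constant along the run. From then on $\Delta\ge0$ entrywise, and in a finite set this forces $\Delta=0$ eventually. At the limit $M$, the entries of $R=I-HM$ have magnitude at most $\sigma/2$. Thus $\|R\|\le\varepsilon$, which proves part 1.

Since $I-MH=H^{-1}RH$, for large $t$ we have

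$$z(t+1)=H^{-1}RHz(t)+w(t),\qquad\|w(t)\|\le\bar\omega, \tag{6}$$

where $w(t)$ is the rounding error. Consequently,

$$\|Hz(t+1)\|\le\varepsilon\|Hz(t)\|+\|H\|\,\|w(t)\|. \tag{7}$$

If $\varepsilon<1$, then $\limsup\|Hz(t)\|\le\|H\|\bar\omega/(1-\varepsilon)$. Inserting this into (6) proves part 2.

If $x^*$ is representable, the rounding error is at most the distance from the unrounded point to $x^*$. That is, $\|w(t)\|\le\|H^{-1}\|\,\varepsilon\,\|Hz(t)\|$. Then (7) gives

$$\|Hz(t+1)\|\le(\kappa+1)\varepsilon\,\|Hz(t)\|.$$

If $(\kappa+1)\varepsilon<1$, the grid vectors $z(t)$ tend to zero, so they are eventually zero. ∎

### 3.3 Proof of Theorem 2

A large group of coordinates, the *supply*, carries an error that reproduces itself and places every coordinate next to a half-integer. Very small couplings then decide the direction of rounding, and so evaluate the gates. Acceptance switches the supply off.

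**Construction.** Take a pulse network and add four nodes $o_1,\dots,o_4$. Let $n$ be the total number of nodes. Use one coordinate for each node and two further sets $S_+$ and $S_-$ of $N$ coordinates each, so that $d=2N+n$. Choose $N$ even, linear in $n$, and large enough that

$$d/(2N)\le1+\min\{\eta,r^{-2}\}. \tag{8}$$

Let $u=\mathbf 1_{S_+}+\mathbf 1_{S_-}$ and $v=\mathbf 1_{S_+}-\mathbf 1_{S_-}$. Let $w$ be the indicator vector of the node coordinates. Split $S=S_+\cup S_-$ into four equal quarters.

Define an integer matrix $T$ by the following table, in which $j$ and $k$ are the inputs of the gate in question.

| Coordinate $i$ | $(Ty)_i$ |
|---|---|
| AND gate | $2y_j+2y_k-3y_{o_1}$ |
| OR gate | $2y_j+2y_k-y_{o_1}$ |
| $\iota$ | $-y_{o_1}$ |
| $o_1,\dots,o_4$ | $y_{o_1}$ |
| in quarter $a$ of $S$ | $y_{o_a}-2v_iy_h$ |

With $\kappa=2r\ell+1$, set

$$\sigma=\frac1{2N\ell},\qquad H=\frac1\kappa\Big(I+\frac{\kappa-1}{2N}uu^T\Big),$$

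$$Z=\ell(rv+w)u^T+T,\qquad M(0)=H^{-1}-\sigma Z.$$

The eigenvalues of $H$ are $1$ on $u$ and $1/\kappa$ on $u^\perp$. Also $(\kappa-1)\varepsilon=rd/(2N)$, so the parameters are as required. The matrix $H^{-1}=\kappa I-\sigma\ell(\kappa-1)uu^T$ has entries in $\sigma\mathbb Z$, and hence so does $M(0)$.

**The pre-conditioner is constant.** We have $I-HM(0)=\sigma HZ$. It suffices to show that all entries of $HZ$ have magnitude less than $1/2$.

A column of $Z$ not indexed by some $o_a$ is orthogonal to $u$, so $H$ divides it by $\kappa$. Its entries have magnitude at most $\max\{r\ell,4\}<\kappa/2$.

Column $o_a$ has inner product $N/2$ with $u$. After multiplication by $H$, its entries have magnitude at most $3/\kappa$ on the nodes and at most $1/\kappa+1/4$ on $S$. Both bounds are below $1/2$, since $\kappa\ge9$.

Thus $M(t)=M(0)$ for all $t$.

**The estimate runs the network.** Since $u^TH=u^T$ and $Tu=0$, equation (5) becomes

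$$y(t+1)=\Big[\frac{u^Ty(t)}{2N}(rv+w)+\frac\sigma\kappa Ty(t)\Big]_1. \tag{9}$$

Call $y$ *powered* if it equals $(rv+u)/2$ on $S$, has entries in $\{0,1\}$ on the nodes, and has $y_{o_a}=1$ for all $a$. Such a vector is integral because $r$ is odd. Let $y(0)$ be the powered vector that encodes the initial state of the network.

For powered $y$ we have $u^Ty=N$. The first term in (9) is then $(rv+w)/2$, whose entries are all half-integers. The entries of $Ty$ lie in $\{\pm1,\pm3\}$, and $3\sigma/\kappa<1/2$. So coordinate $i$ is rounded up if $(Ty)_i>0$ and down otherwise. By the table, the node coordinates perform one step of the network, and each $o_a$ stays at $1$.

If $y_h=0$, all of $S$ is rounded up and the next vector is powered. So if the network never accepts, (8) gives

$$\|y(t)\|^2\ge N(r^2+1)/2\ge dr^2/4$$

for all $t$. This says that $\|z(t)\|\ge r\bar\omega$.

If $y_h=1$, then $S_+$ is rounded down and $S_-$ is rounded up. The next vector equals $(r-1)v/2$ on $S$, so it is orthogonal to $u$. At the following step only the second term of (9) remains. Its entries have magnitude at most $3\sigma/\kappa$, so $y$ becomes zero and stays zero.

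The construction takes polynomial time, and Lemma 1 completes the proof. ∎

### 3.4 A Pre-Conditioner Computed from Zero

When $M(0)=0$, we can no longer prescribe $M(t)$, and most of its rounding errors are hard to track. We build a problem in which certain columns of $M(t)$ receive corrections that are always rounded away. These lost corrections are known, and they accumulate into a prescribed linear map. A small parameter $\tau$ suppresses the effect of all other rounding errors.

Throughout, $O(\cdot)$ hides absolute constants, and $\tau_0>0$ is a sufficiently small absolute constant. Let $C\in[-1,1]^{n\times n}$ have zero diagonal. Take

$$0<\tau\le\frac{\tau_0}{n^3},\qquad0<\sigma\le\tau^2,\qquad\mu=\frac{\sigma\tau}{20},\qquad\gamma=\frac\mu{\tau^2}\le\tau.$$

Split $\mathbb R^{4n}$ into $n$ blocks of four coordinates. Define the following vectors, supported in block $k$:

$$a_k=(1,0,0,0),\quad u_k=(1,1,1,0),\quad v_k=(2,-1,-1,0),\quad p_k=(0,0,0,1).$$

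The vectors $u_k,v_k,p_k$ are mutually orthogonal, and $3a_k=u_k+v_k$. Put

$$c_k=\sum_iC_{ik}v_i,\qquad f_k=p_k+\tau u_k,\qquad g_k=u_k+\gamma c_k,$$

$$H=\mu I+\sum_k\big(\tfrac12f_kf_k^T+\tau^2g_kg_k^T\big). \tag{10}$$

Note that $\|c_k\|\le\sqrt{6n}$ and that $c_k$ vanishes in block $k$. Finally, let $\theta=1-\mu$ and $\phi=1-\mu-3\tau^2$.

**Lemma 3.** *We have $\mu I\preceq H\preceq\frac23I$. If $M(0)=0$, then for all $t\ge0$ and $s\in\{0,1\}^n$,*

$$\Big\|(I-M(t)H)\sum_ks_ka_k-\sum_ks_k\Big(\frac{\phi^t}3u_k+\frac{\theta^t}3v_k+\frac{1-\theta^t}2c_k\Big)\Big\|\le\frac1{200}.$$

**Proof.** *Step 1: the spectrum.* The Gram matrix of the vectors $f_k/\sqrt2$ and $\tau g_k$ is

$$\begin{pmatrix}\frac{1+3\tau^2}2I&\frac{3\tau^2}{\sqrt2}I\\[2pt]\frac{3\tau^2}{\sqrt2}I&3\tau^2I+6\tau^2\gamma^2C^TC\end{pmatrix}.$$

For small $\tau_0$, its eigenvalues lie in $[\tau^2,3/5]$. They are the nonzero eigenvalues of $H-\mu I$, which proves the first assertion.

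Let $\Pi$ be the orthogonal projector onto the kernel of $H-\mu I$, that is, onto the orthogonal complement of all the $f_k$ and $g_k$. Then

$$B^j\Pi=\theta^j\Pi,\qquad\|B^j(I-\Pi)\|\le(1-\tau^2)^j,\qquad\|B^j\|\le\theta^j. \tag{11}$$

Since $\Pi u_k=-\gamma\Pi c_k$ and $\Pi p_k=-\tau\Pi u_k$, we have

$$\|\Pi u_k\|+\|\Pi p_k\|=O(\gamma\sqrt n). \tag{12}$$

Let $\hat u_k=u_k-3\tau p_k$. Then $f_l^T\hat u_k=0$ for all $l$, while $g_l^T\hat u_k$ equals $3$ if $l=k$ and $0$ otherwise. Also $f_k^Tv_i=0$ and $g_k^Tv_i=6\gamma C_{ik}$. So $v_i-2\gamma\sum_kC_{ik}\hat u_k$ lies in the range of $\Pi$, and

$$\|(I-\Pi)v_i\|=O(\gamma\sqrt n),\qquad\|(I-\Pi)c_k\|=O(\gamma n^{3/2}). \tag{13}$$

*Step 2: the columns $m_k(t)=M(t)p_k$.* Fix $k$. We prove by induction that $m_k(t)=\xi(t)u_k+\zeta(t)p_k$ for scalars $\xi(t),\zeta(t)$, with

$$|1+3\tau\xi(t)|\le\sqrt3\big((1-\tau^2)^t+2\tau\big). \tag{14}$$

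This holds at $t=0$. Assume that it holds up to time $t$. In particular, $|\xi(t)|\le1/\tau$.

Let $H_k=\mu I+\frac12f_kf_k^T+\tau^2u_ku_k^T$. This matrix preserves the plane spanned by $u_k$ and $p_k$. By Step 1 with $C=0$, its eigenvalues on that plane lie in $[\tau^2,1]$. Before rounding, the next column is

$$\big((I-H_k)m_k(t)+p_k\big)-3\mu\xi(t)c_k.$$

The last term is supported outside block $k$. Its entries have magnitude at most $6\mu/\tau=0.3\sigma$, so it is rounded to zero. The bracketed term lies in the plane. It stays there after rounding, because its first three entries are equal. Therefore

$$m_k(t+1)=(I-H_k)m_k(t)+p_k+w_k(t),\qquad W(t)p_k=w_k(t)+3\mu\xi(t)c_k, \tag{15}$$

where $w_k(t)$ lies in the plane and $\|w_k(t)\|\le\sigma$.

The vector $m^\circ=3p_k-u_k/(3\tau)$ satisfies $H_km^\circ=p_k+\mu m^\circ$ and $\|m^\circ\|\le1/\tau$. Subtracting $m^\circ$ in (15) and iterating gives

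$$\|m_k(t+1)-m^\circ\|\le\frac{(1-\tau^2)^{t+1}}\tau+\frac{\sigma+\mu/\tau}{\tau^2}\le\frac{(1-\tau^2)^{t+1}}\tau+2.$$

Taking the component along $u_k$ proves (14) at time $t+1$.

*Step 3: the accumulated rounding errors.* Equation (4) gives

$$I-M(t)H=B^t-\sum_{j<t}B^{t-1-j}W(j)H. \tag{16}$$

We have $\|\sum_lg_lg_l^T\|\le3+6\gamma^2n^2\le4$, so $Ha_k=\frac\tau2p_k+O(\tau^2)$. Also $\|W(j)\|\le2n\sigma$. By (15),

$$-W(j)Ha_k=\frac\mu2c_k-\frac\mu2\big(1+3\tau\xi(j)\big)c_k-\frac\tau2w_k(j)+O(n\sigma\tau^2).$$

Multiply by $B^{t-1-j}$ and sum over $j<t$. By (11), the four terms contribute as follows.

- The first contributes $\frac{1-\theta^t}2c_k+O(\gamma n^{3/2})$, by (13).
- The second contributes $O\big(\mu\sqrt n\,(\tau^{-2}+\tau/\mu)\big)=O(\tau\sqrt n)$, by (14).
- For the third, split $w_k(j)$ using $\Pi$ and apply (12). The contribution is $O\big(\tau(\sigma\gamma\sqrt n/\mu+\sigma/\tau^2)\big)=O(\tau\sqrt n)$.
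- The fourth contributes $O(n\sigma\tau^2/\mu)=O(n\tau)$.

*Step 4: the term $B^ta_k$.* By (11) and (13), $B^tv_k=\theta^tv_k+O(\tau\sqrt n)$. Next, $H\hat u_k=\mu\hat u_k+3\tau^2g_k$, so

$$B\hat u_k=\phi\hat u_k-3\tau^2(3\tau p_k+\gamma c_k).$$

Since $\|B\|\le1$ and $1-\phi\ge3\tau^2$, iterating gives $B^t\hat u_k=\phi^t\hat u_k+O(\tau\sqrt n)$. The same estimate then holds for $u_k$. Hence

$$B^ta_k=\frac{\phi^t}3u_k+\frac{\theta^t}3v_k+O(\tau\sqrt n).$$

Combine Steps 3 and 4 in (16) and sum over $k$. The total error is $O(n^{5/2}\tau)$, which is at most $1/200$ for small $\tau_0$. ∎

We use the lemma in the following form. Suppose that $\|Cs\|_\infty\le0.8$. In block $i$, the first entry of $(I-M(t)H)\sum_ks_ka_k$ is within $0.005$ of

$$\theta^t\psi_ts_i+(1-\theta^t)(Cs)_i,\qquad\text{where }\psi_t=\frac{2+(\phi/\theta)^t}3\in[\tfrac23,1]. \tag{17}$$

The second and third entries are within $0.005$ of $\frac{\phi^t-\theta^t}3s_i-\frac{1-\theta^t}2(Cs)_i$, and the fourth is within $0.005$ of zero. These three entries have magnitude at most $0.405$, so they are rounded to zero.

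### 3.5 Proof of Theorem 3

We first construct stationary errors of every size in bounded dimension.

**Lemma 4.** *There are absolute constants $c_1,\sigma_0\in(0,1)$ with the following property. Let $\sigma\le\sigma_0$ with $1/\sigma$ an integer, and let $L\ge1$ be an integer. Then there are a matrix $H'$ of order at most $9$ and an integer vector $y$ such that*

$$\frac{c_1\sigma}LI\preceq H'\preceq I,\qquad\|y\|\ge L,\qquad\|M'(t)H'y\|_\infty<\tfrac12\quad\text{for all }t.$$

*Here $M'(t)$ is the sequence (4) for $H'$, started at zero.*

**Proof.** Let $\tau=\tau_0/8$ and $\sigma_0=\tau^2$.

*Case $\sigma L\le1/4$.* Take $H$ from (10) with $n=2$ and $C_{12}=C_{21}=0.6$. Put $y_0=a_1+a_2$ and $g=g_1$. For $s=(1,1)$, the value (17) lies in $[0.6,1]$. Thus

$$\|M(t)Hy_0\|_\infty\le0.405\quad\text{for all }t.$$

We attach one coordinate that amplifies this error. By (4),

$$M(t)=\sum_{j<t}B^j+\sum_{j<t}B^{t-1-j}W(j).$$

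The first sum is symmetric, and the second has norm at most $4\sigma/\mu=80/\tau$. Also $\Pi g=0$ and $\|g\|\le2$. By (11), the three quantities $\|M(t)g\|$, $\|M(t)^Tg\|$ and $g^TH^{-1}g$ are therefore at most the absolute constant $\Gamma=100/\tau^2$. Set

$$\beta=\frac\sigma{4\Gamma},\qquad\nu=\frac{\beta\,g^Ty_0}L,\qquad H'=\begin{pmatrix}H&-\beta g\\-\beta g^T&\nu\end{pmatrix},\qquad y=\begin{pmatrix}y_0\\L\end{pmatrix}.$$

Here $g^Ty_0=1+1.2\gamma\in[1,2]$, so $4\beta^2g^TH^{-1}g\le\beta\sigma\le\nu$. It follows that

$$\tfrac12\operatorname{diag}(H,\nu)\preceq H'\preceq\tfrac32\operatorname{diag}(H,\nu)\preceq I.$$

In particular, $\lambda_{\min}(H')\ge\frac12\min\{\mu,\beta/L\}$, which is at least an absolute constant times $\sigma/L$.

By induction, the first eight columns of $M'(t)$ are those of $M(t)$ with a zero appended. Indeed, before rounding, their next ninth entries are the entries of $\beta g^TM(t)$, which have magnitude at most $\sigma/4$. Since $H'y=(Hy_0-\beta Lg,\,0)$, the ninth column of $M'(t)$ plays no role, and

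$$\|M'(t)H'y\|_\infty\le0.405+\beta L\Gamma\le0.405+\tfrac1{16}<\tfrac12.$$

*Case $\sigma L>1/4$.* Let $j=\lceil\sigma L+1/4\rceil$ and $L'=(4j-1)/\sigma$. Then $L'$ is an integer between $L$ and $20L$. Set

$$\beta=\frac\sigma4,\qquad\nu=\frac\beta{4L'},\qquad H'=\frac12\begin{pmatrix}\beta^2+\nu&\beta\\\beta&1\end{pmatrix},\qquad y=\begin{pmatrix}-L'\\j\end{pmatrix}.$$

The trace of $H'$ is at most $1$ and its determinant is $\nu/4$. So its eigenvalues lie in $[\sigma/(1280L),1]$. Since $j-\beta L'=1/4$, we have $H'y=(0,1/8)$.

The second column of $M'(t)$ always has the form $(0,\zeta)$ with $0\le\zeta\le2$. Indeed, such a column is followed by $[(-\beta\zeta/2,\ 1+\zeta/2)]_\sigma$, which has the same form. Hence $\|M'(t)H'y\|_\infty\le1/4$. ∎

To prove the theorem, take

$$1/\sigma=\lceil9/(\sigma_0\bar\varepsilon)\rceil,\qquad L=\lfloor c_1\sigma\bar\kappa\rfloor,\qquad C_0=10/(c_1\sigma_0).$$

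Then $\sigma_0\bar\varepsilon/10\le\sigma\le\sigma_0\bar\varepsilon/9$. Consequently $L\ge1$ and $L\ge c_1\sigma_0\bar\kappa\bar\varepsilon/20$.

By (5), the vector $y$ of Lemma 4 is stationary. Pad the example with an identity block to order $9$, apply Lemma 2 with $N=\lfloor d/9\rfloor\ge d/18$, and pad again to order $d$. The resulting instance satisfies

$$\varepsilon=\frac{d\sigma}{2N}\le\bar\varepsilon,\qquad\kappa\le\frac L{c_1\sigma}\le\bar\kappa,\qquad\|z(t)\|\ge q\sqrt N\,L\ge c_0\,\bar\kappa\bar\varepsilon\,\bar\omega$$

for all $t$, with an absolute constant $c_0$. ∎

### 3.6 Proof of Theorem 4

Take a pulse network and add four nodes, numbered $1$ to $4$. Nodes $1$ and $2$ form the supply. Node $3$ waits until the pre-conditioner has nearly settled and then starts the network. Node $4$ ends the input pulse. Let $n$ be the total number of nodes, and define $C$ as follows.

| Node $i$ | $(Cs)_i$ |
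|---|---|
| $1$ | $0.6s_2-0.2s_h$ |
| $2$ | $0.6s_1-0.2s_h$ |
| $3$ | $0.51s_1$ |
| $4$ | $0.6s_3$ |
| $\iota$ | $0.6s_3-0.2s_4$ |
| AND of $j,k$ | $0.2s_3+0.2s_j+0.2s_k$ |
| OR of $j,k$ | $0.4s_3+0.2s_j+0.2s_k$ |

The diagonal of $C$ is zero. For every $s\in\{0,1\}^n$ and $i\ne3$,

$$(Cs)_i\in\{-0.2,\ 0,\ 0.2,\ 0.4,\ 0.6,\ 0.8\}. \tag{18}$$

Use (10) with $1/\tau=\lceil n^3/\min\{\tau_0,\eta\}\rceil$ and $\sigma=\tau^2$. Start from $M(0)=0$ and $y(0)=a_1+a_2$. By (17) and induction, $y(t)=\sum_ks_k(t)a_k$ with $s(t)\in\{0,1\}^n$, where

$$s_i(t)=\big[\theta^t\psi_ts_i(t-1)+(1-\theta^t)(Cs(t-1))_i+\chi_i(t)\big]_1,\qquad|\chi_i(t)|\le0.005.$$

**Waiting.** Suppose that $s(t-1)=s(0)$. Before rounding, nodes $1$ and $2$ have values in $[0.595,1.005]$. Node $3$ is within $0.005$ of $0.51(1-\theta^t)$, and all other nodes are within $0.005$ of zero.

So only node $3$ can change. It must change eventually, since $\theta^t\to0$. At the first time $t_0$ with $s_3(t_0)=1$, we have $0.51(1-\theta^{t_0})\ge0.495$. Hence $\theta^{t_0}<0.03$.

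**Running.** For $t>t_0$, the value of node $i$ before rounding differs from $(Cs(t-1))_i$ by at most $1.2\cdot0.03+0.005<0.1$. By (18),

$$s_i(t)=[(Cs(t-1))_i]_1\qquad\text{for }i\ne3.$$

Node $3$ becomes $0$ if $s_1(t-1)=0$. If $s_1(t-1)=s_3(t-1)=1$, it stays at $1$, because any convex combination of $\psi_t$ and $0.51$ is at least $0.51$.

At time $t_0+1$, nodes $4$ and $\iota$ equal $1$ and all gates equal $0$. Afterwards, as long as the supply is on, $\iota$ equals $0$ and the gates compute AND and OR. Thus $s(t)$ follows the network with a delay of $t_0+1$.

**Outcome.** If the network never accepts, then $s_1(t)=s_2(t)=1$ for all $t$.

Otherwise, let $t_1$ be the first time with $s_h(t_1)=1$. Nodes $1$ and $2$ are zero from time $t_1+1$ on, and node $3$ is zero from time $t_1+2$ on. All entries of $Cs(t_1+2)$ then lie in $[-0.2,0.4]$. So $y(t_1+3)=0$, and the run is exact.

**Parameters.** We have $\varepsilon=2n\tau^2\le\eta$ and $1/\lambda_{\min}(H)\le20/\tau^3$. Apply Lemma 2 with $N$ polynomial in $n$ and so large that $d=4nN$ satisfies $d^\eta\ge20/\tau^3$. Then $\kappa\le d^\eta$, and $\varepsilon$ is unchanged. If the network never accepts,

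$$\|z(t)\|\ge q\sqrt{2N}=\bar\omega\sqrt{2/n}\ge d^{-\eta}\bar\omega$$

for all $t$. The construction takes polynomial time, and Lemma 1 completes the proof. ∎

### 3.7 The Step-Size $2/(\lambda_1+\lambda_d)$

For any $0<\alpha\le2/(\lambda_1+\lambda_d)$ we have $\|B\|=1-\lambda_{\min}(H)$. Equation (4) then gives $\limsup\|M(t)-H^{-1}\|\le\varepsilon/\lambda_{\min}(H)$, and hence

$$\limsup_{t\to\infty}\|I-M(t)H\|\le\kappa\varepsilon.$$

Since $\|[v]_1\|\le2\|v\|$ for every $v$, equation (5) shows that the run is exact whenever $x^*$ is representable and $\kappa\varepsilon<1/2$.

For the lower bounds, pad any of our examples with the single diagonal entry $2-\lambda_{\min}(H)$. The extreme eigenvalues of the new matrix sum to $2$, which means that $\alpha=2/(\lambda_1+\lambda_d)$. The error sequence is unchanged, and $\varepsilon$ is multiplied by $(d+1)/d$. Each of our bounds on $\kappa$ was a bound on $1/\lambda_{\min}(H)$, so it at most doubles.

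## 4 A NUMERICAL EXAMPLE

The following example can be checked by hand. As in the experiments of [2], we take $q=10^{-4}$, the all-ones solution, $b=Ax^*$, $x(0)=0$ and $K(0)=0$. Two agents hold one row each:

$$A^1=(0.8q,\ 1),\qquad A^2=(0.4q,\ 0),\qquad A^TA=\begin{pmatrix}0.8q^2&0.8q\\0.8q&1\end{pmatrix}.$$

We take $\alpha=1/2$. Then $\varepsilon=2\times10^{-4}$ and $\kappa\approx6.25\times10^8$.

The entry $K_{12}(t)$ is always zero, because each correction to it has magnitude at most $0.4q$. The entry $K_{22}$ follows $K_{22}\mapsto[(K_{22}+1)/2]_q$ and stays in $[0,1]$. For $t\le6$ we have $K_{11}(t)=t/2$ and $|K_{21}(t)|\le2q$. At a point $(0,x_2)$, the total gradient is

$$\big(0.8q\,(x_2-1.0001),\ \ x_2-1.00008\big).$$

The first iterates are as follows.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $K_{22}(t)$ | 0.5000 | 0.7500 | 0.8750 | 0.9375 | 0.9688 | 0.9844 |
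| $x_1(t)$ | 0 | 0 | 0 | 0 | 0 | 0 |
| $x_2(t)$ | 0.5000 | 0.8751 | 0.9845 | 0.9991 | 1.0000 | 1.0001 |

At $x(6)=(0,1.0001)$ the gradient is $(0,0.2q)$. Every later correction has magnitude at most $0.2q$ and is rounded away. The final error therefore exceeds $1$, while the bound (3) is about $8.8$.

By Theorem 1, the limiting pre-conditioner has residual at most $2\times10^{-4}$. If the estimate were not rounded, this same pre-conditioner would shrink the gradient by a factor of at least $5000$ per iteration.

## 5 SUMMARY

We have studied the IPG method with rounded storage, step-size $\alpha\le1/\lambda_1$ for the pre-conditioner and unit step-size for the estimate. For a representable solution, the error bound of [2] can be improved to zero when $(\kappa+1)\varepsilon<1$. For arbitrary initial pre-conditioners this range is asymptotically optimal, and exact recovery is PSPACE-hard to decide just outside it. For the zero initialization, the threshold and the worst-case error are determined up to absolute constants when $d\ge9$ and $\varepsilon\le1/2$, and hardness holds with $\kappa\le d^\eta$.

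Two questions about the zero initialization remain open. We have not found the sharp constant in its threshold, and we have not proved hardness with $\kappa\varepsilon$ bounded by an absolute constant.
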